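\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}

\title{The block size needed to learn bosonic Gaussian states\\ independently of their energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian states of $m$ bosonic modes can be learned to trace distance $\eps\le1/3$ from a number of copies independent of their energy if and only if blocks of $2m$ copies may be measured jointly; for centred states the threshold is $2m-1$. At the threshold $O(m^3/\eps^2)$ copies suffice, so the block size $4m+6$ of arXiv:2611.13428 can be lowered to $2m$ at the same rate, and no further. Below the threshold, for fixed $m$ and mean photon number at most $E$, every protocol with classical memory between blocks needs $\Omega(\log\log E)$ blocks, adaptive and non-Gaussian measurements included, and this order is attained. Blocks of bounded size therefore cannot learn all Gaussian states independently of their energy, which answers a question of that paper. More generally, if at most $r\le m-1$ Williamson occupations exceed a known bound $\bar n$, the threshold is $2r+2$ ($2r+1$ for centred states). Between the two thresholds, for fixed $m$, small $\eps$ and large $\bar n$, the sample complexity of this class is $\Theta(\eps^{-2}+\log\log\bar n)$. The lower bound treats the outcome amplitudes of a block measurement as free Schr\"odinger waves in the unknown parameters, and uses decoupling for the paraboloid to keep the posterior from concentrating.
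\end{abstract}

\section{Introduction}\label{sec:intro}

How many copies of a Gaussian state must be held at once if the cost of learning it is not to depend on its energy? A classical Gaussian distribution is no harder to learn for being elongated. A squeezed quadrature, on the other hand, is hidden by the vacuum noise of heterodyne detection, and the learner must locate the squeezing before anything else can be estimated.

With Gaussian measurements this costs of order $\log\log E$ copies, $E$ being the mean photon number: adaptive unsqueezing takes that many rounds \cite{BMEM25}, and no Gaussian protocol does better, however entangled \cite{CGYZ26} (see \cite{CMF26} for nonadaptive protocols). One non-Gaussian measurement on all copies removes the dependence on $E$ and learns $m$ modes to trace distance $\eps$ from $\Theta(m^2/\eps^2)$ copies \cite{CFG26}. Chen, Gong, Ye and Zhang asked whether measurements on few copies can also remove it \cite[Sec.~1]{CGYZ26}. Rubin showed that blocks of $4m+6$ copies can, with $O(m^3/\eps^2)$ copies in total, and that pairs of copies suffice for one mode or for states of bounded thermal occupation \cite[Thms.~8.1--8.4]{Rub26}. He left open whether blocks of bounded size suffice in general \cite[Rem.~8.10, Question~10.3]{Rub26}. The energy-dependent lower bounds of these works concern Gaussian measurements and do not bear on that question.

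We show that the blocks must grow linearly with $m$, and we find their least size (Table~\ref{tab:main}). Blocks of $2m$ copies attain $O(m^3/\eps^2)$ on all Gaussian states, while with blocks of $2m-1$ copies every protocol needs $\Omega_m(\log\log E)$ blocks (Theorem~\ref{thm:main}). The size is set by the number of modes whose temperature is unbounded: each of them, up to $m-1$, adds exactly two copies to the block (Theorem~\ref{thm:profile}). The pairs of \cite[Thm.~8.4]{Rub26} are the case with no such mode, and for $m\ge2$ the occupation bound of that theorem cannot be dropped.

\begin{table}[t]
\centering\small
\caption{The least block size for which the number of copies can be independent of the energy, for $m\ge2$ modes and $0\le r\le m-1$. The class $\mathcal H_r(\bar n)$ has at most $r$ Williamson occupations above $\bar n$, and no other restriction; its count may depend on $\bar n$.}
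\label{tab:main}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
state class & sufficient by \cite{Rub26} & necessary and sufficient\\
\midrule
all Gaussian states & $4m+6$ & $2m$ (Thm.~\ref{thm:main})\\
all centred Gaussian states & $4m+5$ & $2m-1$ (Thm.~\ref{thm:main})\\
$\mathcal H_r(\bar n)$ & $2$ if $r=0$, else $4m+6$ & $2r+2$ (Thm.~\ref{thm:profile})\\
centred states of $\mathcal H_r(\bar n)$ & $1$ if $r=0$, else $4m+5$ & $2r+1$ (Thm.~\ref{thm:profile})\\
\bottomrule
\end{tabular}
\end{table}

The number $2m$ comes from linear regression. A very hot mode is in effect a pair of classical random variables. Let one mode be squeezed in an unknown way, and let its displacement be an unknown affine function of the quadratures of $m-1$ hot modes. This function has $2m-1$ coefficients. A block of $2m$ copies has a residual, a linear combination of the copies in which the displacement cancels whatever the coefficients are, and on the residual the squeezing can be measured covariantly. Our protocol creates this situation for a general state, one hot mode at a time.

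A block of $k\le2m-1$ copies has no residual: each copy carries a displacement of its own. As a function of the $k$ displacements and of the squeezing parameter, every outcome amplitude of every measurement then solves the free Schr\"odinger equation on $\R^k$, with the squeezing as time. Such a wave disperses, and over a long time it cannot keep its mass on a sparse set. Hence a posterior that is nearly flat on cubes of side $\ell^3$ is, after one more block, nearly flat on cubes of side $\ell$, and it takes of order $\log\log E$ blocks to reach the unit scale. Tracking the posterior against a flat prior is a familiar way to handle adaptivity \cite{CHLLS22,CGYZ26}. Here the comparison is made locally, on shrinking cubes, and the bound on one measurement comes from Fourier restriction theory \cite{BCT06,BG11,Bou13}.

Section~\ref{sec:background} collects the conventions and the results we import, and Section~\ref{sec:theorems} states the theorems. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:upper} the protocol; Sections~\ref{sec:discussion} and~\ref{sec:open} discuss their scope. The proofs are in Appendices~\ref{app:lower}--\ref{app:upper}.

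\section{Background}\label{sec:background}

\paragraph{The task and the model.} A protocol \emph{learns} a class to trace distance $\eps$ if, on every $\rho$ of the class, it outputs with probability at least $2/3$ a state $\hat\rho$ with $T(\rho,\hat\rho):=\frac12\|\rho-\hat\rho\|_1\le\eps$. A \emph{$k$-copy protocol} measures successive blocks of at most $k$ fresh copies. Each measurement is an arbitrary POVM with a standard Borel outcome space, chosen from the earlier outcomes, and only classical information passes between blocks. Copies and blocks are counted in the worst case. As in \cite{Rub26}, ancillas, gates and classical precision are free.

\paragraph{Gaussian states.} The quadratures $R$ satisfy $[R_i,R_j]=i\Omega_{ij}$ and have variance $\frac12$ in the vacuum. We write $v$ for their mean, call the state \emph{centred} if $v=0$, and write $V$ for twice their covariance matrix, so that the vacuum has $V=I$. Every $M\succ0$ has a Williamson form $M=S\diag(\mu,\mu)S^T$, with $S$ symplectic and symplectic eigenvalues $\mu_1\ge\dots\ge\mu_m$. Those of $V$ are $\nu_i=2n_i+1$, where $n_1\ge\dots\ge n_m\ge0$ are the Williamson occupations, listed here from the hottest down. For matrices $\|\cdot\|$ is the operator norm.

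A \emph{frame} is a matrix $P=SS^T$ with $S$ symplectic, and $P(M):=SS^T$ is the frame of a Williamson form of $M$. For the unknown $V$ we put
\begin{equation}\label{eq:defects}
s(P):=\min\{s\ge1:P\preceq sV\},\qquad
\chi(M):=\min\{\chi:V\preceq cM\preceq\chi V\text{ for some }c>0\}.
\end{equation}

\paragraph{Tools.} The protocol uses the following known facts.
\begin{enumerate}
\item[(T1)] (Mixing copies.) For $O\in O(k)$, the passive unitary of $O\otimes I$ maps a product of $k$ Gaussian states with a common $V$ and means $v_l$ to the product with the same $V$ and means $\sum_lO_{il}v_l$. In particular $k+1$ copies of a Gaussian state yield $k$ centred copies.
\item[(T2)] (Heterodyne detection \cite[Ch.~5]{Ser17}.) Undoing $S$, heterodyning, and multiplying the outcome by $\sqrt2S$ gives a sample of $N(\sqrt2v,V+SS^T)$; we call this heterodyne detection in the frame $SS^T$. If the modes of a centred state are split into groups $H$ and $C$ and only $H$ is heterodyned, then $C$ is left in a Gaussian state whose mean is a linear function of the outcome and whose matrix is
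\begin{equation}\label{eq:Vc}
V_c=V_{CC}-V_{CH}(V_{HH}+I)^{-1}V_{HC}.
\end{equation}
\item[(T3)] (Order.) Each symplectic eigenvalue is monotone in the Loewner order \cite{BJ15}. With $M^\vee:=\Omega M^{-1}\Omega^T$, every state has $V^\vee\preceq V$, and $P(M)=M\#M^\vee$ (e.g.\ \cite[Lemma~G.16]{Rub26}). The matrix geometric mean $\#$ is monotone in each argument \cite[Ch.~4]{Bha07}.
\item[(T4)] (Sample covariances.) Let $W$ be the sample covariance of $2D$ standard Gaussian vectors in $\R^D$, $D\ge2$, and $Z:=\max\{\|W\|,\|W^{-1}\|\}$. Then $\E\|W\|^{1/2}\le2$ and $\E\|W^{-1}\|^{1/2}\le2e$ \cite[Props.~10.1, 10.2]{HMT11}, so $\E\ln Z\le5$.
\item[(T5)] (The final round; \cite[Thm.~10]{BMEM25}, \cite[Lemma~8.7]{Rub26}.) Given a frame with $s(P)\le s$, heterodyne detection in that frame on $O(s^2m^3/\eps^2)$ single copies gives trace distance $\eps<1$ with probability $5/6$, for any displacement.
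\item[(T6)] (The radial measurement \cite[Lemma~G.20]{Rub26}.) For a centred Gaussian state on $w$ modes let $\beta:=V_{pq}V_{qq}^{-1}$, $B:=\frac12(\beta+\beta^T)$ and $V_{p|q}:=V_{pp}-V_{pq}V_{qq}^{-1}V_{qp}$. Then $V_{p|q}\succeq V_{qq}^{-1}$ and $\|\beta-B\|\le\nu_1^2\|V_{qq}^{-1}\|$. For $w\ge5$ there is a fixed single-copy POVM with outcomes $(u,b)\in S^{w-1}\times\R$ such that $u$ has the law of $x/|x|$, $x\sim N(0,V_{qq})$, and
\[
\E[b\mid u]=u^TBu,\qquad\operatorname{Var}(b\mid u)\le2\nu_1^4\|V_{qq}^{-1}\|^2 .
\]
\end{enumerate}
The lower bound imports one result, the multilinear restriction theorem, which is stated in \S\ref{app:ML}.

\section{The threshold theorems}\label{sec:theorems}

\begin{theorem}[All Gaussian states]\label{thm:main}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] For $0<\eps<1$, a $2m$-copy protocol learns all $m$-mode Gaussian states to trace distance $\eps$ from $O(m^3/\eps^2)$ copies, with an absolute constant. For centred states, blocks of $2m-1$ copies suffice.
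\item[(ii)] Let $1\le k\le2m-1$ and $E\ge3$. Every $k$-copy protocol that learns the $m$-mode Gaussian states of mean photon number at most $E$ to trace distance $1/3$ measures at least
\[
\frac{\ln\ln E}{(k+1)\ln(3k+3)}-C_k
\]
blocks, where $C_k$ depends only on $k$. For $k\le2m-2$ this holds already for the centred states.
\item[(iii)] For the classes and block sizes of \textup{(ii)} and $0<\eps\le1/100$, the sample complexity is $\Theta_m(\eps^{-2}+\log\log E)$.
\end{enumerate}
\end{theorem}

For $0\le r\le m-1$ let $\mathcal H_r(\bar n)$ be the class of $m$-mode Gaussian states with $n_{r+1}\le\bar n$. Their $r$ largest occupations, their squeezing and their displacement are arbitrary.

\begin{theorem}[Two copies for each hot mode]\label{thm:profile}
Let $0\le r\le m-1$, $k\ge1$, $\bar n\ge3$ and $0<\eps\le1/100$. The $k$-copy sample complexity of $\mathcal H_r(\bar n)$ is
\[
\begin{cases}
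\infty&\text{if }k\le2r+1,\\
\Theta_m(\eps^{-2}+\log\log\bar n)&\text{if }2r+2\le k\le2m-1,\\
\Theta_m(\eps^{-2})&\text{if }k\ge2m .
\end{cases}
\]
The first line holds also for $\bar n=0$ and $\eps=1/3$. For the centred states of the class the same holds with $k+1$ in place of $k$ in the three conditions.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:profile} from Sections~\ref{sec:lower} and~\ref{sec:upper}]
The upper bounds of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:profile} are Proposition~\ref{prop:upper}. For that of Theorem~\ref{thm:main}(iii), $V\succeq V^\vee$ gives $s(I)\le\|V\|\le4E+2m$. Lemma~\ref{lem:het} with $t=O(\log\log(4E+2m))$ then gives a frame with $\E\ln s=O(1)$, and Markov's inequality and (T5) conclude.

For the lower bounds, pad the family of Proposition~\ref{prop:lower} with vacuum modes. It has one pure normal mode and $h$ normal modes of occupation $L^4$, where $h=\lceil(k-1)/2\rceil$, or $h=\lceil k/2\rceil$ in the centred variant. It therefore fits into $m$ modes when $k\le2m-1$, respectively $k\le2m-2$. Its mean photon number is $O_k(L^4)$, which gives Theorem~\ref{thm:main}(ii). Taking $L^4=\bar n$ gives the term $\log\log\bar n$. When $k\le2r+1$, respectively $k\le2r$, we have $h\le r$, so the family lies in $\mathcal H_r(0)$ for every $L$ and no finite number of blocks suffices. Finally, the thermal states of occupations $1$ and $1+16\eps$ force $1/(576\eps^2)$ copies under any measurement when $\eps\le1/100$ \cite[Rem.~G.5]{Rub26}.
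\end{proof}

\section{Small blocks: the lower bound}\label{sec:lower}

In this section and in Appendices~\ref{app:lower} and~\ref{app:fourier}, $k\ge1$ is fixed, $d:=k+1$, and $C$ is a constant that depends only on $k$ and may change from line to line.

\subsection{The hard family}

In the centred variant let $h:=\lceil k/2\rceil$ and $f(x):=(x_1,\dots,x_k)$ for $x\in\R^{2h}$. In the displaced variant let $h:=\lceil(k-1)/2\rceil$ and $f(x):=(1,x_1,\dots,x_{k-1})$. Take one mode with quadratures $q,p$, and $h$ further modes with quadrature vector $R$. For $\theta=(b,a)\in[0,L)^k\times[0,L)$ put
\begin{equation}\label{eq:family}
U_\theta:=\exp\big(iaq^2+iq\,b\cdot f(R/L^2)\big),\qquad
\rho_\theta:=U_\theta\big(|0\rangle\langle0|\otimes\tau^{\otimes h}\big)U_\theta^\dagger ,
\end{equation}
where $\tau$ is the thermal state of occupation $L^4$. These states are Gaussian, and their Williamson occupations do not depend on $\theta$.

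\begin{proposition}\label{prop:lower}
For $L\ge C$, in either variant, $\rho_\theta$ has mean photon number at most $CL^4$, and every $k$-copy protocol that learns $\{\rho_\theta\}$ to trace distance $1/3$ measures at least $\ln\ln L/(d\ln3d)-C$ blocks.
\end{proposition}

The thermal modes are mixtures of coherent states. If the learner is told their amplitudes, a block of $k$ copies reduces, up to a small error, to the wave function
\begin{equation}\label{eq:chirp}
\Psi_\theta(q)=e^{i(q\cdot Xb+a|q|^2)}\gamma(q),\qquad q\in\R^k,
\end{equation}
with $\gamma$ the vacuum and $X$ a known, almost surely invertible $k\times k$ matrix. As a function of $(Xb,a)\in\R^d$, it is a superposition of plane waves with frequencies $(q,|q|^2)$ on a paraboloid.

\subsection{One block cannot find a sparse set}

Let $\cQ_\ell$ be the grid of cubes $\ell(z+[0,1)^d)$, $z\in\mathbb Z^d$. A measurable set $\cS\subset\R^d$ is \emph{$(\delta,\ell)$-sparse} if $|\cS\cap Q|\le\delta|Q|$ for every $Q\in\cQ_\ell$. We write $F(z)=\int\hat F(\zeta)e^{iz\cdot\zeta}d\zeta$ and
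\[
\cN(\ell):=\big\{(\xi,\eta)\in\R^k\times\R:\ |\xi|\le1,\ \big|\eta-|\xi|^2\big|\le\ell^{-2}\big\}.
\]

\begin{proposition}[Sparse sets]\label{prop:sparse}
If $\ell\ge1$, $F\in L^2(\R^d)$ has Fourier support in $\cN(\ell)$, and $\cS$ is $(\delta,\ell)$-sparse, then
\[
\int_{\cS}|F|^2\le e^{C(\ln2\ell)^{1-1/d}}\,\delta^{1/d}\int_{\R^d}|F|^2 .
\]
\end{proposition}

Estimates of this type, with a loss $C_\eta\ell^\eta$ for every $\eta>0$, follow from the work of Du and Zhang \cite{DZ19} and from refined decoupling \cite{GIOW20}. Each block raises the accumulated loss to a fixed power, so the order $\log\log L$ requires a loss of the explicit form above. Appendix~\ref{app:fourier} obtains it by keeping the constants in Bourgain's decoupling argument \cite{Bou13}.

\begin{lemma}[One block]\label{lem:block}
Let $\kappa\ge1$, $\ell\ge4\kappa^4$ and $\|X\|,\|X^{-1}\|\le\kappa$, and let $\gamma$ in \eqref{eq:chirp} be any unit vector supported in $|q|\le\kappa/2$. Let $\mathsf P_\theta$ be the outcome law of a POVM on $\Psi_\theta$, and let $(\cS_y)$ be a measurable family of $(\delta,\ell)$-sparse sets indexed by its outcomes. Then for every $Q\in\cQ_{\ell^3}$,
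\[
\frac1{|Q|}\int_Q\mathsf P_\theta\{y:\theta\in\cS_y\}\,d\theta\le e^{C(\ln\ell)^{1-1/d}}\,\delta^{1/d}.
\]
\end{lemma}

The set on which a posterior density exceeds $1/\delta$ times its average over the surrounding cube of $\cQ_\ell$ is $(\delta,\ell)$-sparse. Proposition~\ref{prop:lower} follows by applying the lemma to these sets, with $\ell=L^{1/3},L^{1/9},\dots$ (\S\ref{app:rounds}).

\section{Blocks at the threshold: the protocol}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $0\le r\le m-1$, $\bar n\ge0$, $0<\eps<1$ and $k=2r+1$. A $k$-copy protocol learns the centred states of $\mathcal H_r(\bar n)$, and a $(k+1)$-copy protocol learns all of $\mathcal H_r(\bar n)$, from
\[
O\big(m^3/\eps^2+m^2k\log(k+1)+m\log\log(\bar n+3)\big)
\]
copies. For $r=m-1$ no bound $\bar n$ is needed and $O(m^3/\eps^2)$ copies suffice. The constants are absolute.
\end{proposition}

By (T5) it is enough to find a frame with $s(P)=O(1)$. We alternate two single-copy steps. The first is the adaptive unsqueezing of \cite{BMEM25}, which takes a square root of $s$ in each round.

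\begin{lemma}[Unsqueezing]\label{lem:het}
Every $M\succ0$ has $s(P(M))\le\chi(M)^{1/2}$. Given a frame $P$ and $t\ge1$, heterodyne detection on $8mt$ single copies returns $M\succ0$ with
$\chi(M)\le Ys(P)^{2^{1-t}}$, where $Y\ge1$ is random and $\E\ln Y\le22$.
\end{lemma}

The second is the radial round of \cite[Thm.~8.4]{Rub26}, run without a bound on the occupations. Whatever the squeezing, it brings $s$ down to a power of the largest symplectic eigenvalue.

\begin{lemma}[A coarse frame]\label{lem:coarse}
A single-copy protocol, given $O(m^2)$ copies of any centred $m$-mode Gaussian state, returns a frame with $s(P)\le Y\nu_1^4$, where $Y\ge1$ is random and $\E\ln Y\le C_1\ln2m$ for an absolute constant $C_1$.
\end{lemma}

A few rounds of unsqueezing turn $\nu_1^4$ into $\nu_1^{1/2}$. The uncertainty that remains is then small compared with the hottest mode, which can be heterodyned at no real loss. The next lemma shows that the other modes are left in a state whose largest symplectic eigenvalue is controlled by $\nu_2$, so that the two steps can be repeated.

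\begin{lemma}[Removing the hot modes]\label{lem:hot}
Let $1\le j\le m-1$, $K\ge1$ and $\chi(M)\le K\nu_j^{1/2}$. In symplectic coordinates in which $M=\diag(\mu,\mu)$, let $H$ be the first $j$ modes, $C$ the others, and $V_c$ the matrix \eqref{eq:Vc}.
\begin{enumerate}
\item[(i)] The symplectic eigenvalues of $V_c$ are at most $4K^2\nu_{j+1}^2$.
\item[(ii)] If a frame $P_c$ on $C$ has $P_c\preceq s_cV_c$ with $s_c\ge1$, then $s(I_H\oplus P_c)\le3Ks_c$.
\item[(iii)] A block of $k>2j$ centred copies yields $k-2j$ copies of the centred Gaussian state with matrix $V_c$.
\end{enumerate}
\end{lemma}

Part (iii) is the regression of Section~\ref{sec:intro}: the $2j$ heterodyne outcomes displace the other modes, and cancelling this displacement uses up $2j$ copies of the block. The last mode never has to be removed, so $j\le m-1$ and $2m-1$ centred copies are enough. No gap between the $\nu_j$ is assumed, and the protocol does not know them.

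\section{Discussion}\label{sec:discussion}

For fixed $m$ and fixed small $\eps$, all block sizes from $1$ to $2m-1$ have the order of sample complexity of adaptive heterodyne detection, and one more copy removes the energy. The thresholds $2m-1$ and $2m$ run through all positive integers, so for every $k\ge1$ there is a Gaussian tomography problem that blocks of $k+1$ copies solve and that blocks of $k$ copies cannot solve with any finite budget. In finite dimension, hierarchies in the block size with exponential gaps are known for testing and for estimating nonlinear quantities \cite{CCHL21,YLD25,NTGK25}.

The proof uses that the form $|q|^2$ in \eqref{eq:chirp} is definite, through the curvature of the hyperplane sections of the paraboloid (Lemma~\ref{lem:rescale}(ii)). A transposed copy would enter this form with the opposite sign. This agrees with \cite[Thm.~4]{BMEM25}, by which pairs $\rho\otimes\rho^T$ give energy-independent tomography for every $m$.

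Our protocol couples the copies of a block only through passive interferometers, and its one non-Gaussian element is the single-copy measurement (T6). It avoids the quasi-purification channel used in \cite[Thm.~8.2]{Rub26}, but it has many adaptive rounds where that protocol has two. Its constant is very large and is not optimised. The lower bound is likewise asymptotic and does not constrain experiments at laboratory energies.

\section{Open questions}\label{sec:open}

\begin{question}[the coefficient of $\log\log E$]
Theorem~\ref{thm:main}(iii) is sharp for fixed $m$, but its lower constant decreases with $k$ and its upper constant is $O(m)$. How does the true coefficient depend on $m$ and $k$ as $k$ approaches $2m$?
\end{question}

\begin{question}[the rate at the threshold]
For large $m$ and small $\eps$, the lower bound of \cite{CMMP26} on cold states gives $\Omega(m^{5/2}/\eps^2)$ at $k=2m$, against our $O(m^3/\eps^2)$. Which is the rate, and can blocks of $2m$ copies remove the energy in a number of rounds independent of $m$?
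\end{question}

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Fix a Schwartz function $\phi$ on $\R^d$ with Fourier support in the unit ball and $|\phi|\ge1$ on $[0,1]^d$. For $Q=z_Q+\ell[0,1)^d$ put $\phi_Q(z):=\phi((z-z_Q)/\ell)$. It has $|\phi_Q|\ge1$ on $Q$ and Fourier support in the ball of radius $1/\ell$. Proposition~\ref{prop:sparse} is proved in Appendix~\ref{app:fourier}.

\subsection{Proof of Lemma~\ref{lem:block}}

Put $A\theta:=(\kappa Xb,\kappa^2a)$ and $\ell':=\kappa^2\ell$. Then $\|A\|\le\kappa^2$, $\|A^{-1}\|\le1$, and the phase in \eqref{eq:chirp} is $(A\theta)\cdot(\xi,|\xi|^2)$ with $\xi=q/\kappa$, $|\xi|\le\frac12$. Consider the $L^2(\R^k)$-valued function
\[
G(z):=\phi_Q(A^{-1}z)\,\Psi_{A^{-1}z},\qquad z\in\R^d .
\]
It is square integrable. For each $q$ its Fourier transform in $z$ is supported within distance $\ell^{-3}\le1/(4\ell'^2)$ of $(\xi,|\xi|^2)$, hence in $\cN(\ell')$.

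Each $A\cS_y$ is $(C\delta,\ell')$-sparse. Indeed it fills at most a fraction $\delta$ of every tile $AQ'$, $Q'\in\cQ_\ell$, and these tiles have diameter at most $\sqrt d\,\ell'$, so those that meet a given cube of side $\ell'$ have total volume at most $C\ell'^d$.

By Naimark's theorem and the spectral theorem there are a measure $\mu$ on the outcome space $\mathcal Y$ and an isometry $\mathcal J:L^2(\R^k)\to L^2(\mathcal Y\times\mathbb N)$ with
$\mathsf P_\theta(dy)=\sum_i|(\mathcal J\Psi_\theta)(y,i)|^2\mu(dy)$.
Put $F_{y,i}(z):=(\mathcal JG(z))(y,i)$. Since $\mathcal J$ commutes with the Fourier transform in $z$, for almost every $(y,i)$ the function $F_{y,i}$ lies in $L^2(\R^d)$ and has Fourier support in $\cN(\ell')$. Apply Proposition~\ref{prop:sparse} to $F_{y,i}$ and $A\cS_y$, sum over $i$, integrate over $y$, and substitute $z=A\theta$ on both sides:
\[
\int|\phi_Q(\theta)|^2\,\mathsf P_\theta\{y:\theta\in\cS_y\}\,d\theta
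\le e^{C(\ln2\ell')^{1-1/d}}(C\delta)^{1/d}\int|\phi_Q(\theta)|^2\,d\theta .
\]
The lemma follows from $|\phi_Q|\ge1$ on $Q$, $\int|\phi_Q|^2=C|Q|$ and $2\ell'\le\ell^2$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:rounds}

\emph{(1) Energy and separation.} Write $b\cdot f(x)=b_0+\tilde b\cdot x$, so that $b_0^2+|\tilde b|^2=|b|^2\le kL^2$ and $b_0=0$ in the centred variant. The commutation relations give
\[
U_\theta^\dagger qU_\theta=q,\qquad
U_\theta^\dagger pU_\theta=p+2aq+b\cdot f(R/L^2),\qquad
U_\theta^\dagger RU_\theta=R-q\,\Omega\tilde b/L^2 .
\]
So the mean photon number is at most $CL^4$, and $\rho_\theta$ is centred when $b_0=0$. The observable $w_\theta:=p-2aq-b\cdot f(R/L^2)$ satisfies
\[
U_{\theta'}^\dagger w_\theta U_{\theta'}=p+\big(2(a'-a)+\omega\big)q+(b'-b)\cdot f(R/L^2),\qquad
\omega:=\tilde b^T\Omega\tilde b'/L^4 ,
\]
and $|\omega|\le1$ for $L^2\ge k$. In $\rho_\theta$ it has the law $N(0,\frac12)$, so $|w_\theta|\le2$ with probability at least $7/8$. In $\rho_{\theta'}$ it is normal with second moment at least
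\[
\tfrac12+\tfrac12\big(2(a'-a)+\omega\big)^2+|b'-b|^2\ge|\theta'-\theta|^2 .
\]
If $|\theta'-\theta|$ exceeds an absolute constant $C_0$, the same event therefore has probability at most $1/8$, and $T(\rho_\theta,\rho_{\theta'})\ge3/4$. Hence for every output $\hat\rho$ the \emph{success set} $\{\theta:T(\rho_\theta,\hat\rho)\le1/3\}$ has diameter at most $C_0$.

\emph{(2) Reduction to the wave functions \eqref{eq:chirp}.} Suppose that a protocol learns the family with $J$ blocks. We may assume that each block has exactly $k$ copies and that $J\le\ln\ln L$. Put $\kappa:=\exp\sqrt{\ln L}$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over protocols.

We have $\tau^{\otimes h}=\E|L^2x\rangle\langle L^2x|$, where $x\sim N(0,I_{2h})$ and $|L^2x\rangle$ is the coherent state of mean $L^2x$. Also
\[
U_\theta=e^{i(aq^2+q\,b\cdot f(x))}\,e^{iq\,\tilde b\cdot(R-L^2x)/L^2}.
\]
By $|e^{iu}-1|\le|u|$, the second factor moves $|0\rangle|L^2x\rangle$ by at most $|\tilde b|/(2L^2)\le C/L$ in norm. A learner who is given $x$ and $e^{i(aq^2+q\,b\cdot f(x))}|0\rangle$ can therefore prepare $\rho_\theta$ to trace distance $C/L$, by adjoining $|L^2x\rangle$ and ignoring $x$. For a block these data are $x^{(1)},\dots,x^{(k)}$ and the state \eqref{eq:chirp}, where $X$ has the rows $f(x^{(i)})$. Replacing the vacuum $\gamma$ by its normalised restriction to $|q|\le\kappa/2$ changes that state by at most $C/\kappa$, by Chebyshev's inequality.

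By Gram--Schmidt on its columns, $|\det X|$ is a product of independent chi variables, times $\sqrt k$ in the displaced variant. Hence $\E\big|\ln|\det X|\big|\le C$. With $\|X^{-1}\|\le\|X\|^{k-1}/|\det X|$ and Markov's inequality, $\|X\|,\|X^{-1}\|\le\kappa$ fails with probability at most $C/\ln\kappa$.

Over $J$ blocks these errors add up to $o(1)$. Draw $\theta$ uniformly from $[0,L)^d$. The vectors $x$ are independent of $\theta$, so we can fix them all and obtain the following. There are matrices $X_1,\dots,X_J$ with $\|X_t^{\pm1}\|\le\kappa$, and an adaptive protocol whose $t$-th measurement acts on \eqref{eq:chirp} with $X=X_t$ and the truncated $\gamma$, such that $\theta$ lies in the success set with probability at least $2/3-o(1)$.

\emph{(3) The posterior stays locally flat.} Each outcome law has a density with respect to a measure that does not depend on $\theta$, so after $t$ blocks $\theta$ has a posterior density $\pi_t$ on $\R^d$. Put $\ell_t:=L^{3^{-t}}$, and let $\bar\pi_t$ be $\pi_t$ averaged over each cube of $\cQ_{\ell_t}$. With $C_2$ the constant of Lemma~\ref{lem:block}, let
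\[
\Gamma:=(C_2+1)(\ln L)^{1-1/d},\qquad\lambda_0:=0,\qquad\lambda_t:=d(\lambda_{t-1}+\Gamma),\qquad
\cS_t:=\{\pi_t>e^{\lambda_t}\bar\pi_t\}.
\]
The set $\cS_t$ depends on the first $t$ outcomes and is $(e^{-\lambda_t},\ell_t)$-sparse, and $\cS_0$ is empty. Suppose, for a contradiction, that
\begin{equation}\label{eq:few}
2(C_2+1)(3d)^J\le(\ln L)^{1/d}.
\end{equation}
Then $\lambda_J\le2d^J\Gamma\le3^{-J}\ln L=\ln\ell_J$. Since $d\ge2$, also $6^J\le(\ln L)^{1/2}$, so $3^J\le(\ln L)^{1/3}$ and $\ln\ell_J\ge(\ln L)^{2/3}$. Thus $\ell_t\ge4\kappa^4$ for all $t\le J$ when $L$ is large.

Condition on the first $t-1$ outcomes. This fixes $\pi_{t-1}$ and the next POVM, whose outcome law we call $\mathsf P_\theta$, and $\cS_t$ becomes a function of the next outcome $y$. Outside $\cS_{t-1}$ we have $\pi_{t-1}\le e^{\lambda_{t-1}}\bar\pi_{t-1}$, and $\bar\pi_{t-1}$ is a mixture of uniform densities on cubes of side $\ell_{t-1}=\ell_t^3$. By Lemma~\ref{lem:block},
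\begin{align*}
\Pr[\theta\in\cS_t\setminus\cS_{t-1}\mid\text{first $t-1$ outcomes}]
&\le e^{\lambda_{t-1}}\int\bar\pi_{t-1}(\theta)\,\mathsf P_\theta\{y:\theta\in\cS_t\}\,d\theta\\
&\le\exp\big(\lambda_{t-1}+C_2(\ln L)^{1-1/d}-\lambda_t/d\big)\le1/\kappa .
\end{align*}
Hence $\Pr[\theta\in\cS_J]\le J/\kappa$.

\emph{(4) Conclusion.} Outside $\cS_J$ we have $\pi_J\le e^{\lambda_J}\ell_J^{-d}\le1/\ell_J$. The success set has volume at most $C$, so the protocol succeeds with probability at most $J/\kappa+C/\ell_J=o(1)$. For large $L$ this contradicts step~(2). So \eqref{eq:few} fails, which is the claimed bound on $J$.\qed

\section{The Fourier estimate: proof of Proposition~\ref{prop:sparse}}\label{app:fourier}

In this appendix $p$ and $q$ are exponents, and $N$ and $K$ are scales. All functions are in $L^2$ with compact Fourier support, hence bounded. For $\xi_0\in\R^k$ and $\sigma>0$ let
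\[
\Theta(\xi_0,\sigma):=\big\{(\xi,\eta):|\xi-\xi_0|\le\sigma,\ \big|\eta-|\xi|^2\big|\le\sigma^2\big\}.
\]
Fix $p\ge2$. For $N\ge1$ let $D_k(N)$ be the least constant in
\begin{equation}\label{eq:dec}
\Big\|\sum_if_i\Big\|_p\le D\Big(\sum_i\|f_i\|_p^2\Big)^{1/2},
\end{equation}
over all $1/N$-separated points $\xi_i$ of the unit ball and all $f_i$ with Fourier support in $\Theta(\xi_i,1/N)$. There are at most $(3N)^k$ such points, so $1\le D_k(N)\le(3N)^{k/2}$. Put $D_0:=1$.

\begin{proposition}[Decoupling with an explicit loss]\label{prop:dec}
For $2\le p\le2d/k$ and $N\ge1$, $\ln D_k(N)\le C(\ln2N)^{1-1/d}$.
\end{proposition}

The bound $D_k(N)\le C_\eta N^\eta$ in this range is due to Bourgain \cite{Bou13}, by the method of Bourgain and Guth \cite{BG11}, and it was extended to the full range in \cite{BD15}. For $k=1$ much better explicit bounds are known \cite{GMW24}. In \S\S\ref{app:prelim}--\ref{app:BG} we follow Bourgain's argument and keep track of its constants.

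\subsection{Preliminaries}\label{app:prelim}

We use two properties of the cutoffs $\phi_Q$, $Q\in\cQ_\ell$, $\ell\ge1$. First, if a Fourier support lies in $|\xi|\le2$, multiplication by $\phi_Q$ changes $\xi$ on it by at most $1/\ell$ and $\eta-|\xi|^2$ by at most $6/\ell$. Second, $\sum_Q|\phi_Q|\le C$, so Minkowski's inequality gives, for $s\in\{\frac12,1\}$,
\begin{equation}\label{eq:mink}
\sum_{Q\in\cQ_\ell}\Big(\sum_i\big\|f_i|\phi_Q|^s\big\|_p^2\Big)^{p/2}\le C\Big(\sum_i\|f_i\|_p^2\Big)^{p/2}.
\end{equation}

\begin{lemma}\label{lem:rescale}
\textup{(i)} Let the $\xi_i$ lie in a ball of radius $N\sigma$, $N\ge1$, with at most $A$ of them within distance less than $\sigma$ of any one, itself included. If $f_i$ has Fourier support in $\Theta(\xi_i,\sigma)$, then \eqref{eq:dec} holds with $D=\sqrt A\,D_k(N)$.

\textup{(ii)} Let $K\ge1$, and let the $\xi_i$ be $1/K$-separated points of the unit ball within distance $16k/K$ of an affine hyperplane. If $f_i$ has Fourier support in $\Theta(\xi_i,3/K)$, then \eqref{eq:dec} holds with $D=CD_{k-1}(K)$.
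\end{lemma}

\begin{proof}
(i) The affine map $(\xi,\eta)\mapsto\big(\lambda(\xi-\xi_*),\lambda^2(\eta-2\xi_*\cdot\xi+|\xi_*|^2)\big)$ sends $\Theta(\xi_0,\sigma)$ to $\Theta(\lambda(\xi_0-\xi_*),\lambda\sigma)$. On functions it acts by a linear change of variables and a modulation, and these preserve \eqref{eq:dec}. Take $\xi_*$ to be the centre of the ball and $\lambda=1/(N\sigma)$. A greedy colouring splits the rescaled points into $A$ sets that are $1/N$-separated, and Cauchy--Schwarz over the colours gives the claim.

(ii) For $k=1$ there are at most $C$ points. For $k\ge2$, the map above with $\lambda=1$ and a rotation make the hyperplane $\{\xi^{(k)}=0\}$. Put $\sigma:=48k/K$. On the Fourier supports $|\xi^{(k)}|\le2\sigma/3$, so forgetting $\xi^{(k)}$ maps that of $f_i$ into $\Theta(\xi_i',\sigma)\subset\R^{k-1}\times\R$, where $\xi'_i$ is the projection of $\xi_i$. The $\xi_i'$ lie in a ball of radius $1\le K\sigma$, with at most $C$ of them within $\sigma$ of any one. Apply (i) in dimension $k-1$ with the variable dual to $\xi^{(k)}$ held fixed, integrate the $p$-th power over that variable, and use Minkowski's inequality.
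\end{proof}

\subsection{The multilinear input}\label{app:ML}

Let $\mathcal Eg(x,t):=\int_{\R^k}g(\xi)e^{i(x\cdot\xi+t|\xi|^2)}d\xi$. We use the multilinear restriction theorem of Bennett, Carbery and Tao \cite{BCT06}, in Tao's form with explicit constants, specialised to the paraboloid.

\begin{theorem}[{\cite[Thm.~1.7]{Tao20}}]\label{thm:tao}
Let $A\ge2$, and let $U_0,\dots,U_k$ be open subsets of $\{|\xi|<3\}$ with $|\det(\xi_1-\xi_0,\dots,\xi_k-\xi_0)|\ge1/A$ whenever $\xi_l\in U_l$. Let $g_l\in L^2$ be supported at distance at least $1/A$ from the complement of $U_l$. Then for $2/k<q\le2/k+2$,
\[
\Big\|\prod_{l=0}^k\mathcal Eg_l\Big\|_{L^q(\R^d)}\le A^C(q-2/k)^{-C}\prod_{l=0}^k\|g_l\|_2 ,
\]
up to a factor depending only on $k$.
\end{theorem}

Call points $c_0,\dots,c_k$ of the unit ball \emph{$K$-transverse} if each lies at distance more than $16k/K$ from the affine span of the others.

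\begin{lemma}\label{lem:local}
Let $2\le K\le N$, $2\le p\le2d/k$ and $Q\in\cQ_N$. Let $c_0,\dots,c_k$ be $K$-transverse, and let $G_l$ have Fourier support in $\{|\xi-c_l|\le3/K,\ |\eta-|\xi|^2|\le7/N\}$. Then
\[
\frac1{|Q|}\int_Q\prod_l|G_l|^{p/d}\le(K\ln2N)^C\prod_l\big(|Q|^{-1/2}\|G_l\|_2\big)^{p/d}.
\]
\end{lemma}

\begin{proof}
The rows of the inverse of the matrix $(c_1-c_0,\dots,c_k-c_0)$ are the gradients of barycentric coordinates, so they have norm at most $K/(16k)$. The least singular value of the matrix is thus at least $16\sqrt k/K$. Moving each $c_l$ by less than $4/K$ changes the matrix by at most $8\sqrt k/K$ in norm. Hence Theorem~\ref{thm:tao} applies to the balls $U_l=\{|\xi-c_l|<4/K\}$ with $A=K^k$.

After a translation, $|t|\le N$ on $Q$. Writing $\eta=|\xi|^2+s$ and expanding $e^{its}$,
\[
G_l(x,t)=\sum_{n\ge0}\frac{(it/N)^n}{n!}\,\mathcal Eg_{l,n}(x,t),\qquad
g_{l,n}(\xi):=\int(Ns)^n\,\hat G_l(\xi,|\xi|^2+s)\,ds ,
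\]
and $\|g_{l,n}\|_2\le C7^nN^{-1/2}\|G_l\|_2$ by Cauchy--Schwarz. Take $q:=2/k+1/\ln N$. Since $\|\cdot\|_q^{\min(1,q)}$ is subadditive and $\sum_n(7^n/n!)^{\min(1,q)}\le C$, Theorem~\ref{thm:tao} gives
\[
\Big\|\prod_lG_l\Big\|_{L^q(Q)}\le(K\ln2N)^CN^{-d/2}\prod_l\|G_l\|_2 .
\]
Now $|Q|^{-1/q}\le CN^{-dk/2}$ and $N^{-dk/2-d/2}=|Q|^{-d/2}$. The claim follows by Jensen's inequality, because $p/d\le2/k<q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}\label{app:BG}

We show that for $2\le K\le N$,
\begin{equation}\label{eq:rec}
D_k(N)\le CD_{k-1}(K)\,D_k(N/K)+(K\ln2N)^C .
\end{equation}
Let $F=\sum_if_i$ be as in the definition of $D_k(N)$, with $\sum_i\|f_i\|_p^2=1$. Choose a maximal $1/K$-separated set of points $c$ in the unit ball, assign each $i$ to one $c$ with $|\xi_i-c|\le1/K$, and put $F_c:=\sum_{i\to c}f_i$. By Lemma~\ref{lem:rescale}(i),
\begin{equation}\label{eq:Fc}
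\sum_c\|F_c\|_p^2\le D_k(N/K)^2 .
\end{equation}

For $\Delta\in\cQ_{K^2}$ let $a_\Delta:=\max_c\|F_c\|_{L^p(\Delta)}$, and call $c$ \emph{significant} if $\|F_c\|_{L^p(\Delta)}\ge K^{-k}a_\Delta$. Call $\Delta$ \emph{broad} if some $k+1$ significant points are $K$-transverse, and \emph{narrow} otherwise.

\emph{Narrow cubes.} Among the simplices with significant vertices take one of largest volume. If there is none of positive volume, the significant points lie in a hyperplane. Otherwise one of its vertices is within $16k/K$ of the hyperplane through the others, and by maximality so is every significant point. The function $F_c\phi_\Delta$ has Fourier support in $\Theta(c,3/K)$, so Lemma~\ref{lem:rescale}(ii) applies to the sum over the significant $c$. The other $c$ contribute at most $3^ka_\Delta$. Hence
\[
\|F\|_{L^p(\Delta)}\le CD_{k-1}(K)\Big(\sum_c\|F_c\phi_\Delta\|_p^2\Big)^{1/2}.
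\]
By \eqref{eq:mink} and \eqref{eq:Fc}, the $L^p$ norm of $F$ on the union of the narrow cubes is at most the first term of \eqref{eq:rec}.

\emph{Broad cubes.} Put $\alpha:=p/d\le2$. A function $g$ with Fourier support in a fixed ball has $\|g\|_\infty^2\le C\|g\|_2^2\le C\|g\|_\infty^{2-\alpha}\int|g|^\alpha$, so $\|g\|_\infty^\alpha\le C\int|g|^\alpha$. We apply this to $g=F_c\phi_\Delta$. With $w(v):=(1+|v|/K^2)^{-d-1}$, the decay of $\phi$ gives
\[
\|F_c\|_{L^p(\Delta)}^\alpha\le K^C\int|F_c(z+v)|^\alpha w(v)\,dv\qquad\text{for every }z\in\Delta .
\]
If $c_0,\dots,c_k$ are significant, then $\|F\|_{L^p(\Delta)}\le(3K)^ka_\Delta\le K^C\|F_{c_l}\|_{L^p(\Delta)}$ for each $l$, so $\|F\|_{L^p(\Delta)}^p\le K^C\prod_l\|F_{c_l}\|_{L^p(\Delta)}^\alpha$. Insert the previous display, average over $z\in\Delta$, and sum over the broad cubes. There are at most $K^C$ tuples and $\int w\le K^C$, so
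\begin{equation}\label{eq:broad}
\sum_{\Delta\text{ broad}}\|F\|_{L^p(\Delta)}^p\le K^C\sup\int_{\R^d}\prod_l|F_{c_l}(z+v_l)|^\alpha\,dz ,
\end{equation}
the supremum being over $K$-transverse tuples and over $v_0,\dots,v_k\in\R^d$.

Fix these, and put $\tilde f_i:=f_i(\cdot+v_l)$ for $i\to c_l$ and $\tilde f_i:=0$ for the remaining $i$. For $Q\in\cQ_N$ the functions $G_l:=F_{c_l}(\cdot+v_l)\phi_Q$ satisfy the hypothesis of Lemma~\ref{lem:local}. The Fourier supports of the $\tilde f_i\phi_Q$ have bounded overlap, so by Plancherel and H\"older
\[
\|G_l\|_2^2\le C\sum_i\|\tilde f_i\phi_Q\|_2^2\le C|Q|^{1-2/p}S_Q^2,\qquad
S_Q^2:=\sum_i\big\|\tilde f_i|\phi_Q|^{1/2}\big\|_p^2 .
\]
Lemma~\ref{lem:local} therefore bounds the part of the integral in \eqref{eq:broad} over $Q$ by $(K\ln2N)^CS_Q^p$, and $\sum_QS_Q^p\le C$ by \eqref{eq:mink}. This proves \eqref{eq:rec}.

\emph{Iteration.} We use induction on $k$; the range of $p$ only widens as $k$ decreases. For $N\ge3$ take $\ln K=(\ln N)^{k/(k+1)}$. Apply \eqref{eq:rec} $I:=\lfloor\ln N/\ln K\rfloor\le(\ln N)^{1/(k+1)}$ times, and then use $D_k(N/K^I)\le(3K)^{k/2}$. This gives
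\[
D_k(N)\le(I+1)\big(CD_{k-1}(K)\big)^I(K\ln2N)^C .
\]
By the inductive hypothesis, or by $D_0=1$ when $k=1$, we have $\ln(CD_{k-1}(K))\le C(\ln K)^{(k-1)/k}=C(\ln N)^{(k-1)/(k+1)}$. Hence $\ln D_k(N)\le C(\ln N)^{k/(k+1)}$. For $N<3$ the trivial bound suffices.\qed

\subsection{From decoupling to sparse sets}

Take $p=2d/k$, so that $1-2/p=1/d$. For a tiling $\mathcal T$ of $\R^d$ by sets of equal volume put
\[
\|F\|_{\mathcal T}^2:=\sum_{Q\in\mathcal T}|Q|^{1-2/p}\|F\|_{L^p(Q)}^2 ,
\]
and let $A(\ell)$ be the supremum of $\|F\|_{\cQ_\ell}/\|F\|_2$ over $F$ with Fourier support in $\cN(\ell)$. H\"older's inequality on each cube gives $\int_{\cS}|F|^2\le\delta^{1/d}\|F\|_{\cQ_\ell}^2$ for a $(\delta,\ell)$-sparse $\cS$. So it suffices to prove
\begin{equation}\label{eq:A}
\ln A(\ell)\le C(\ln2\ell)^{1-1/d}.
\end{equation}
For $1\le\ell\le4$, Bernstein's inequality gives $\|F\|_{L^p(Q)}\le C\|F\phi_Q\|_2$, so $A(\ell)\le C$.

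Let $\ell>4$ and $N:=\sqrt\ell$. Choose a maximal $1/N$-separated set of points $\xi_i$ in the unit ball, and split $F=\sum_iF_i$ orthogonally according to the $\xi_i$ nearest to $\xi$. For $Q\in\cQ_\ell$ the function $F_i\phi_Q$ has Fourier support in $\Theta(\xi_i,3/N)$. By Lemma~\ref{lem:rescale}(i), and since $p\ge2$,
\[
\|F\|_{L^p(Q)}^2\le CD_k(N)^2\sum_i\|F_i\phi_Q\|_p^2
\le CD_k(N)^2\sum_i\sum_{Q'\in\cQ_\ell}\Big(\sup_{Q'}|\phi_Q|^2\Big)\|F_i\|_{L^p(Q')}^2 .
\]
Summing over $Q$,
\begin{equation}\label{eq:split}
\|F\|_{\cQ_\ell}^2\le CD_k(N)^2\sum_i\|F_i\|_{\cQ_\ell}^2 .
\end{equation}

Now write $F_i(x,t)=e^{i(\xi_i\cdot x+|\xi_i|^2t)}G_i(\Lambda_i(x,t))$ with $\Lambda_i(x,t):=((x+2t\xi_i)/N,\,t/N^2)$. This rescaling multiplies $\xi-\xi_i$ by $N$ and $\eta-|\xi|^2$ by $N^2$, so $G_i$ has Fourier support in $\cN(N)$. With $\mathcal T:=\Lambda_i\cQ_\ell$, a change of variables gives $\|F_i\|_{\cQ_\ell}/\|F_i\|_2=\|G_i\|_{\mathcal T}/\|G_i\|_2$.

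The tiles of $\mathcal T$ have diameter at most $CN$. Assign each tile to a cube $Q'\in\cQ_N$ that it meets. The tiles assigned to $Q'$ lie in a concentric cube $Q''$ of side $CN$, so by H\"older's inequality for sums they contribute at most $|Q''|^{1-2/p}\|G_i\|_{L^p(Q'')}^2$ to $\|G_i\|_{\mathcal T}^2$. Each $Q''$ is covered by $C$ cubes of $\cQ_N$, and each cube is used $C$ times. Therefore $\|G_i\|_{\mathcal T}\le C\|G_i\|_{\cQ_N}\le CA(N)\|G_i\|_2$. With \eqref{eq:split} and $\sum_i\|F_i\|_2^2=\|F\|_2^2$,
\[
A(\ell)\le CD_k(\sqrt\ell)\,A(\sqrt\ell).
\]
After $O(\ln\ln\ell)$ iterations the argument is at most $4$, and Proposition~\ref{prop:dec} gives
\[
\ln A(\ell)\le C\ln\ln\ell+C\sum_{n\ge1}(2^{-n}\ln\ell)^{1-1/d}.
\]
This implies \eqref{eq:A}, and Proposition~\ref{prop:sparse} follows.\qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

All constants in this appendix are absolute. The quantities \eqref{eq:defects} are unchanged when the same symplectic congruence is applied to $V$ and to $P$ or $M$, and a known congruence is implemented by a Gaussian unitary on each copy. Neither $P(M)$ nor $\chi(M)$ depends on the scale of $M$, so in the analysis we scale $M$ to have $V\preceq M\preceq\chi V$, where $\chi:=\chi(M)$. Then $\nu_i\le\mu_i\le\chi\nu_i$ by (T3).

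\subsection{Proof of Lemma~\ref{lem:het}}

From $M\succeq V$ we get $M^\vee\preceq V^\vee\preceq V$. So $P(M)=M\#M^\vee\preceq(\chi V)\#V=\chi^{1/2}V$.

Heterodyne $8m$ copies in the frame $P$. By (T2), the normalised differences of disjoint pairs of outcomes are $4m$ independent samples of $N(0,V+P)$. Their sample covariance $M_1$ satisfies $Z_1^{-1}(V+P)\preceq M_1\preceq Z_1(V+P)$, with $Z_1$ as in (T4). Hence $\chi(M_1)\le2Z_1^2s(P)$. Repeating the step in the frame $P(M_i)$ gives $\chi(M_{i+1})\le2Z_{i+1}^2\chi(M_i)^{1/2}$. So $M:=M_t$ satisfies the claim with $\ln Y:=\sum_{i\le t}2^{i-t}\ln(2Z_i^2)$, and $\E\ln Y\le2(\ln2+10)\le22$.\qed

\subsection{Proof of Lemma~\ref{lem:coarse}}

\emph{The pilot.} Measure the positions of $4m$ copies, let $\hat V$ be twice their sample covariance, and apply the symplectic map $\diag(\hat V^{-1/2},\hat V^{1/2})$ to all later copies. The whitened sample covariance is a principal submatrix of one as in (T4) with $D=2m$. So in the new coordinates $Z^{-1}I\preceq V_{qq}\preceq ZI$, with $Z\ge1$ and $\E\ln Z\le5$. We condition on the pilot.

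\emph{The radial round.} Adjoin four vacuum modes to each copy. The state on $w:=m+4$ modes has the same $\nu_1$, the position block $\tilde V:=V_{qq}\oplus I$ and the matrix $\tilde B:=B\oplus0$. Apply the measurement (T6) to $n:=w(w+1)/2$ copies, with outcomes $(u_l,b_l)$. The errors $e_l:=b_l-u_l^T\tilde Bu_l$ have $\E|e_l|\le2\nu_1^2Z$.

Let $\Delta_l$ be the Frobenius distance from $u_lu_l^T$ to the span of the other $n-1$ such matrices. We may write $u_l=\tilde V^{1/2}g_l/|\tilde V^{1/2}g_l|$ with independent standard Gaussian vectors $g_l$. Given the other directions, choose a symmetric $N_l$ orthogonal to that span with $\|N_l\|_F=1$, and put $N_l':=\tilde V^{1/2}N_l\tilde V^{1/2}$. Then $\|N'_l\|\ge1/(Z\sqrt w)$ and $\Delta_l\ge|u_l^TN_lu_l|$, so
\[
\Delta_l^{-1}\le Z^2\sqrt w\,|g_l|^2\zeta_l,\qquad\zeta_l:=\|N_l'\|/|g_l^TN_l'g_l| .
\]
Diagonalise $N_l'$ and condition on all coordinates of $g_l$ except one whose eigenvalue has the largest modulus. For a standard normal $g$ this gives $\Pr[\zeta_l\ge1/x]\le\sup_c\Pr[|g^2-c|\le x]\le2\sqrt x$. By a union bound, $\E\ln(1+\max_l\zeta_l)=O(\ln w)$.

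In particular the $u_lu_l^T$ are almost surely a basis of the symmetric matrices. Let $\hat B$ be the symmetric solution of $u_l^T\hat Bu_l=b_l$, $l\le n$. The dual basis has the norms $\Delta_l^{-1}$, so
\[
\|\hat B-\tilde B\|\le\sum_l\frac{|e_l|}{\Delta_l}\le\nu_1^2Z^3Y',\qquad
Y':=\sqrt w\,\Big(\max_l\zeta_l\Big)\Big(\sum_l|g_l|^2\Big)\Big(\sum_l\frac{|e_l|}{\nu_1^2Z}\Big).
\]
By $\ln(1+xy)\le\ln(1+x)+\ln(1+y)$ and Jensen's inequality, $\E\ln(1+Y')=O(\ln w)$.

\emph{The frame.} Let $B'$ be the upper left $m\times m$ block of $\hat B$, and put $\Lambda_A:=\begin{psmallmatrix}I&0\\A&I\end{psmallmatrix}$. Block elimination gives $V=\Lambda_\beta\diag(V_{qq},V_{p|q})\Lambda_\beta^T$. By (T6), $\diag(V_{qq},V_{p|q})\succeq Z^{-1}I$ and
\[
\|\Lambda_{\beta-B'}^{-1}\|\le1+\|\beta-B\|+\|B-B'\|\le2\nu_1^2Z^3(1+Y').
\]
Hence $\Lambda_{-B'}V\Lambda_{-B'}^T\succeq I/(Y\nu_1^4)$ with $Y:=4Z^7(1+Y')^2$. As $B'$ is symmetric, $\Lambda_{B'}$ is symplectic, and $P:=\Lambda_{B'}\Lambda_{B'}^T$ is a frame with $s(P)\le Y\nu_1^4$. Finally $\E\ln Y=O(\ln2m)$.\qed

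\subsection{Proof of Lemma~\ref{lem:hot}}

Let $\Pi:=I_H\oplus0$. Since $\mu_j\ge\nu_j\ge1$,
\begin{equation}\label{eq:Pi}
\Pi\preceq M/\mu_j\preceq(\chi/\nu_j)V\preceq KV .
\end{equation}
The matrix $V_c$ is the Schur complement of the $H$ block in $V+\Pi$. Therefore $0\oplus V_c\preceq V+\Pi$ and $V_c^{-1}=((V+\Pi)^{-1})_{CC}$.

(i) Suppose first that $\nu_j\le2\chi\nu_{j+1}$. Then $\chi^2\le K^2\nu_j$ gives $\chi\le2K^2\nu_{j+1}$. As $V_c\preceq M_{CC}$, the symplectic eigenvalues of $V_c$ are at most $\mu_{j+1}\le\chi\nu_{j+1}\le2K^2\nu_{j+1}^2$.

Suppose now that $\nu_j>2\chi\nu_{j+1}$. The matrix $U:=V^{-1}$ has the symplectic eigenvalues $1/\nu_i$, and $U\preceq2(U_{HH}\oplus U_{CC})$, as for every positive block matrix. By (T3), at most $j$ symplectic eigenvalues of $U_{HH}\oplus U_{CC}$ are smaller than $1/(2\nu_{j+1})$. From $U\preceq\chi M^{-1}$ we get $U_{HH}\preceq(\chi/\nu_j)I$, so all $j$ symplectic eigenvalues of $U_{HH}$ are smaller than $1/(2\nu_{j+1})$. None of those of $U_{CC}$ can then be. By \eqref{eq:Pi}, $V_c^{-1}\succeq U_{CC}/(1+K)$, so the symplectic eigenvalues of $V_c$ are at most $2(1+K)\nu_{j+1}\le4K^2\nu_{j+1}^2$.

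(ii) By \eqref{eq:Pi}, $I_H\oplus P_c\preceq\Pi+s_c(V+\Pi)\preceq(K+s_c(1+K))V\preceq3Ks_cV$.

(iii) Heterodyne $H$ on each copy, and let the outcomes be the rows of $X\in\R^{k\times2j}$. By (T2) the modes $C$ are left in a product of $k$ Gaussian states with matrix $V_c$, whose means are the rows of $XG$ for a fixed unknown matrix $G$. Choose $O\in O(k)$ such that the first $k-2j$ rows of $OX$ vanish. After the mixing (T1) the first $k-2j$ copies are centred.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let the state be centred. Put $\Lambda:=214+C_1\ln2m$, and let $t$ be the least integer with $2^{t-1}\ge\Lambda$. We construct frames $P_0,\dots,P_r$ with
\begin{equation}\label{eq:ind}
s(P_j)\le Y_j\,\nu_{j+1}^8,\qquad Y_j\ge1,\qquad\E\ln Y_j\le\Lambda .
\end{equation}
Every step uses fresh copies, and the lemmas are applied conditionally on the past. Lemma~\ref{lem:coarse} gives $P_0$.

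\emph{Stage $j$, $1\le j\le r$.} Run Lemma~\ref{lem:het} from $P_{j-1}$ for $t$ rounds. Since $8\cdot2^{1-t}\le\frac12$, it returns $M$ with
\begin{equation}\label{eq:Kj}
\chi(M)\le K_j\nu_j^{1/2},\qquad K_j:=Y\,Y_{j-1}^{2^{1-t}},\qquad\E\ln K_j\le23 .
\end{equation}
Pass to the Williamson coordinates of $M$. Since $k=2r+1>2j$, Lemma~\ref{lem:hot}(iii) supplies centred copies of the state with matrix $V_c$, and we run the protocol of Lemma~\ref{lem:coarse} on them. Each such copy is measured or discarded before the next block is taken, so this is a $k$-copy protocol. Let $P_c$ be the resulting frame and $Y''$ its random factor, and put $P_j:=I_H\oplus P_c$. By Lemma~\ref{lem:hot}(i) and~(ii),
\[
s(P_j)\le3K_jY''(4K_j^2\nu_{j+1}^2)^4=Y_j\nu_{j+1}^8,\qquad Y_j:=768K_j^9Y'' ,
\]
and $\E\ln Y_j\le7+9\cdot23+C_1\ln2m=\Lambda$. This proves \eqref{eq:ind}.

\emph{The last frame.} If $r=m-1$, run $t$ more rounds of Lemma~\ref{lem:het} from $P_{m-1}$, which gives \eqref{eq:Kj} with $j=m$. Then $P(M)\preceq M/\mu_m\preceq(\chi/\nu_m)V\preceq K_mV$, with no assumption on $\nu_m$. If $r<m-1$, use $\nu_{r+1}\le2\bar n+1$ and run $t'$ rounds from $P_r$, where $t'$ is the least integer with $2^{t'-1}\ge\Lambda+8\ln(2\bar n+1)$; then $\E\ln\chi(M)\le23$. In both cases $\E\ln s(P(M))\le23$, so $s(P(M))\le e^{138}$ with probability at least $5/6$. The final round (T5) uses $O(m^3/\eps^2)$ copies, and the total failure probability is at most $1/3$.

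\emph{The count.} The rounds of unsqueezing use $O(m^2t)=O(m^3)$ copies, and a further $O(m\log\log(\bar n+3))$ when $r<m-1$. Stage $j$, including stage $0$, needs $O((m-j)^2)$ copies of a state on $m-j$ modes, and each block yields $k-2j\le2(m-j)$ of them. The stages therefore use
\[
\sum_{j=0}^rO\Big(\frac{k(m-j)^2}{k-2j}\Big)=O\big(m^2k\log(k+1)\big)
\]
copies. For $r=m-1$ we have $k-2j\ge m-j$, and the sum is $O(m^3)$.

\emph{Displaced states.} While the frame is being found, obtain each block of centred copies from a block with one more copy, by (T1). This at most doubles the count. The final round is run on the original copies.\qed

\begin{thebibliography}{99}\small

\bibitem{BCT06} J.~Bennett, A.~Carbery and T.~Tao, On the multilinear restriction and Kakeya conjectures, \emph{Acta Math.} 196 (2006), 261--302.

\bibitem{Bha07} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

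\bibitem{BJ15} R.~Bhatia and T.~Jain, On symplectic eigenvalues of positive definite matrices, \emph{J. Math. Phys.} 56 (2015), 112201.

\bibitem{BMEM25} L.~Bittel, F.~A.~Mele, J.~Eisert and A.~A.~Mele, Energy-independent tomography of Gaussian states, arXiv:2508.14979.

\bibitem{Bou13} J.~Bourgain, Moment inequalities for trigonometric polynomials with spectrum in curved hypersurfaces, \emph{Israel J. Math.} 193 (2013), 441--458.

\bibitem{BD15} J.~Bourgain and C.~Demeter, The proof of the $l^2$ decoupling conjecture, \emph{Ann. of Math.} 182 (2015), 351--389.

\bibitem{BG11} J.~Bourgain and L.~Guth, Bounds on oscillatory integral operators based on multilinear estimates, \emph{Geom. Funct. Anal.} 21 (2011), 1239--1295.

\bibitem{CFG26} Senrui Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter and F.~Witteveen, Optimal tomography of bosonic and fermionic Gaussian states, arXiv:2607.11847.

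\bibitem{CMMP26} Senrui Chen, A.~A.~Mele, F.~A.~Mele and J.~Preskill, When are bosonic Gaussian states classical to learn?, arXiv:2609.26705.

\bibitem{CMF26} Senrui Chen, F.~A.~Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y.~Huang, Y.~Chen and J.~Preskill, What resources are needed for optimal learning of bosonic Gaussian states?, arXiv:2603.18136.

\bibitem{CCHL21} Sitan Chen, J.~Cotler, H.-Y.~Huang and J.~Li, A hierarchy for replica quantum advantage, arXiv:2111.05874.

\bibitem{CGYZ26} Sitan Chen, W.~Gong, Q.~Ye and Z.~Zhang, The log log jam in Gaussian state tomography, arXiv:2607.12983.

\bibitem{CHLLS22} Sitan Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke, When does adaptivity help for quantum state learning?, arXiv:2206.05265.

\bibitem{DZ19} X.~Du and R.~Zhang, Sharp $L^2$ estimates of the Schr\"odinger maximal function in higher dimensions, \emph{Ann. of Math.} 189 (2019), 837--861.

\bibitem{GIOW20} L.~Guth, A.~Iosevich, Y.~Ou and H.~Wang, On Falconer's distance set problem in the plane, \emph{Invent. Math.} 219 (2020), 779--830.

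\bibitem{GMW24} L.~Guth, D.~Maldague and H.~Wang, Improved decoupling for the parabola, \emph{J. Eur. Math. Soc.} 26 (2024), 875--917.

\bibitem{HMT11} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, Finding structure with randomness, \emph{SIAM Rev.} 53 (2011), 217--288.

\bibitem{NTGK25} J.~N\"oller, V.~T.~Tran, M.~Gachechiladze and R.~Kueng, An infinite hierarchy of multi-copy quantum learning tasks, arXiv:2510.08070.

\bibitem{Rub26} R.~Rubin, Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements, arXiv:2611.13428.

\bibitem{Ser17} A.~Serafini, \emph{Quantum Continuous Variables}, CRC Press, 2017.

\bibitem{Tao20} T.~Tao, Sharp bounds for multilinear curved Kakeya, restriction and oscillatory integral estimates away from the endpoint, \emph{Mathematika} 66 (2020), 517--576; arXiv:1907.11342.

\bibitem{YLD25} Q.~Ye, Z.~Liu and D.-L.~Deng, Exponential advantage from one more replica in estimating nonlinear properties of quantum states, arXiv:2509.24000.

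\end{thebibliography}
\end{document}
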